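\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ub}{\overline{U}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\ah}{\widehat{a}}

\begin{document}

\title{Optimality of two-critical-number strategies for arbitrary demand sizes in a production-inventory model with convex running costs and additive start-up costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

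\begin{abstract}
We consider a production-inventory model with finite capacity, two positive production rates, fixed switching costs and compound Poisson demand. Azcue, Frostig and Muler showed that the two-critical-number strategies of Doshi, Van der Duyn Schouten and Talman are not always optimal in this model. We prove that one of them is optimal among all admissible strategies, for any demand size distribution with finite mean, under the following conditions. The holding and production costs are convex, the switching costs satisfy the triangle inequalities, the start-up costs are additive, and the lost-sales penalty is linear and above an explicit bound. If backlogging is costly, the fast rate must also exceed the mean demand rate. For the long-run average cost, optimality holds from every initial state. For the discounted cost, it holds from every state except those with fast production above the upper critical number. The strategy never enters these states, and the exception cannot be removed. The critical numbers are found by a one-parameter search using scale functions. The optimality results extend to any number of rates split into a slow and a fast group, with free changes within each group.
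\end{abstract}

\section{Introduction}

In a basic production-inventory model, one machine makes a single product for stock and can run at a fast or a slow rate. Customers arrive according to a Poisson process and ask for random amounts. Fast production protects against shortages, slow production saves holding and production costs, and each change of rate has a fixed cost. The usual control rule has two critical numbers $y_2<y_1$: slow down when the inventory rises to $y_1$, and speed up when it falls to $y_2$ or below.

Most of the operations research literature takes this rule as given. Doshi, Van der Duyn Schouten and Talman \cite{DST} computed its average cost with finite capacity and limited backlog. De Kok, Tijms and Van der Duyn Schouten \cite{KTS} and De Kok \cite{Kok} approximated the critical numbers under service level constraints. Tijms \cite{Tijms} studied the corresponding rule for the workload of a queue, and Barron, Perry and Stadje \cite{BPS} evaluated it for Markovian arrival processes.

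Azcue, Frostig and Muler \cite{AFM} minimized the discounted cost in the finite capacity model over all strategies. They proved that a band strategy is optimal, and proposed to try strategies with more and more bands until one passes a verification test. In their three examples, all with exponential demands, the classical rule passes the test only once. This leaves open when the rule is optimal, and whether the answer depends on the demand distribution.

Optimality of threshold rules among all strategies has been proved in three neighbouring situations. In the first, the state cannot jump over a threshold. This covers Brownian and Ornstein--Uhlenbeck models \cite{Rath,CP,WC,XY} and the $M/M/1$ queue \cite{LS,KS}. In the second, the slow rate is zero, so that the state moves in only one direction in the slow phase. Feinberg and Kella \cite{FK} treated the queue with a removable server. Van Foreest and Wijngaard \cite{FW}, in the result closest to ours, proved that an $(s,S)$ rule is average cost optimal for an on/off machine with compound Poisson demand and convex inventory costs. In the third, switching is free, and Hern\'andez-Hern\'andez, P\'erez and Yamazaki \cite{HPY} showed that a single threshold is optimal for convex costs. With two positive rates and switching costs, the inventory in the slow phase can both climb far above $y_1$ and jump far below $y_2$. We know of no published optimality theorem for general demand sizes in this case.

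In this paper we prove such a theorem for the model of \cite{AFM}, in which the capacity and the backlog limit are finite and the demand does not depend on the production rate. We assume convex holding and production costs, a linear lost-sales penalty above an explicit bound, and triangle inequalities for the switching costs; see (A1)--(A3) below. The demand sizes need only have a finite mean. They may be deterministic, lattice, multimodal or heavy-tailed.

Theorem \ref{main} shows that, for the discounted cost, it is optimal to follow two critical numbers until the store is full, unless one starts with fast production above $y_1$. If the start-up costs are additive, the same two numbers are optimal for all time, and Theorem \ref{average} gives average cost optimality from every state. Under these conditions, additional bands can matter only at states that the rule never enters.

The usual method is to show that the cost functions of the candidate strategy solve the Hamilton-Jacobi-Bellman system. Under our assumptions this can be false (Section \ref{sec:extra}). We use instead a lower bound that is exact only on the states that are visited, an idea familiar from Zheng's proof \cite{Zheng} for $(s,S)$ policies. The new point is the construction of the bound. Up to a constant, the cost of the rule in the slow phase is the cost of a single-threshold strategy with free switching, whose threshold $y_2$ is too low. As lower bound in the fast phase we take the cost of a second such strategy, whose threshold is too high. Proposition \ref{key} shows that this second function satisfies the required inequality for every demand distribution.

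The paper is organized as follows. Section \ref{sec:model} gives the model and the assumptions, and Section \ref{sec:basic} proves two comparison results. In Section \ref{sec:hjb} we give the verification result and study the equation without switching costs. The optimality theorems are proved in Section \ref{sec:main}. Section \ref{sec:value} expresses the value functions and the critical numbers through scale functions. Section \ref{sec:examples} discusses examples, the role of the restrictions, and adjustable production rates.

\section{Model}\label{sec:model}

Demands arrive according to a Poisson process with rate $\lambda$. Their sizes are i.i.d.\ copies of a positive random variable $Y$ with distribution $F$ and finite mean. We write $\Fb=1-F$. In phase $i=1,2$ the production rate is $\sigma_i$, where $0<\sigma_2<\sigma_1$.

We measure the inventory from the backlog limit, so that it takes values in $[0,b]$. A demand $Y$ at level $x$ leaves the level $(x-Y)^+$, and the amount $(Y-x)^+$ is lost. When the inventory reaches $b$, production stops (phase $0$). It restarts at the next demand, in phase $1$ or $2$ at the controller's choice. There are three kinds of costs.

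\begin{itemize}
\item \textbf{Holding and production costs.} In phase $i=0,1,2$ and at level $x$, the cost rate is $h(x)+a_i$. Here $a_i\ge0$, and $h\geq0$ is convex and Lipschitz on $[0,b]$. Backlog costs correspond to an initial interval on which $h$ decreases.
\item \textbf{Shortage penalty costs.} Each unit of lost demand costs $\rho$.
\item \textbf{Switching costs.} A change from phase $i$ to phase $j$ costs $K_{ij}\ge0$, and $K:=K_{12}+K_{21}>0$.
\end{itemize}

An admissible strategy $\pi=(T_n,J_n)_{n\ge1}$ consists of stopping times $0\le T_1<T_2<\cdots$ tending to infinity and of $\mathcal F_{T_n}$-measurable phases $J_n$, consistent with the rules above. We write $J_0$ for the initial phase, $\J_t$ for the phase at time $t$, $X_t$ for the inventory and $\tau_b$ for the first time that $X_t=b$. Given a discount rate $q>0$, the optimal cost functions $V_1(x)$ and $V_2(x)$, $x\in[0,b)$, and $V_0(b)$ are the infima of the expected total discounted cost from the corresponding level and phase.

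Let
\[
\kappa=\frac{a_1-a_2+qK_{21}}{\sigma_1-\sigma_2}.
\]
The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $K_{ij}\le K_{in}+K_{nj}$ whenever $\{i,j,n\}=\{0,1,2\}$.
\item[(A2)] $a_2\le a_1$ and $(a_2-a_0)/\sigma_2\le(a_1-a_2)/(\sigma_1-\sigma_2)$.
\item[(A3)] $\rho\ge\kappa$ and $h(0)-\min h\le(\rho-\kappa)(\sigma_1-\lambda\E Y)^+$.
\end{itemize}
Where stated, we also assume that the start-up costs are additive:
\begin{itemize}
\item[(R)] $K_{01}=K_{02}+K_{21}$.
\end{itemize}

\begin{remark}
Conditions (A1) and (R) hold when the plant consists of two units, each with its own start-up and shutdown cost. Condition (A2) says that the production cost is convex in the rate. With pure lost sales $h$ is non-decreasing, and (A3) reduces to $\rho\ge\kappa$: a lost unit costs at least as much as an extra unit made at the fast rate. With backlog costs, (A3) holds if $\sigma_1>\lambda\E Y$ and $\rho$ is large enough. The distribution $F$ enters the assumptions at most through its mean.
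\end{remark}

\begin{definition}
Let $y_1\in[0,b]$, and let either $y_2<y_1$ or $y_2=y_1=b$. The \emph{Doshi strategy} with critical numbers $(y_2,y_1)$ acts as follows at levels below $b$.
\begin{enumerate}
\item In phase $1$, it switches to phase $2$ as soon as the level is at least $y_1$.
\item In phase $2$, it switches to phase $1$ as soon as the level is at most $y_2$.
\item It restarts in phase $1$ if the level after the demand is at most $y_2$, and in phase $2$ otherwise.
\end{enumerate}
\end{definition}

Thus $y_2<0$ means that the fast rate is never switched on, and $y_1=b$ that it is kept until the store is full. A Doshi strategy makes at most three switches per demand interval. In particular, the optimal cost functions are bounded. It never enters a state with phase $1$ and level above $y_1$.

\section{Basic Properties}\label{sec:basic}

We first simplify the switching costs. Put $\alpha_1=0$, $\alpha_2=K_{21}$ and $\alpha_0=K_{21}-K_{20}$, and define the \emph{reduced costs}
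\[
\Kh_{ij}=K_{ij}+\alpha_j-\alpha_i,\qquad \ah_i=a_i-q\alpha_i .
\]
On every path,
\[
\sum_{n\geq1} e^{-qT_n}(\alpha_{J_n}-\alpha_{J_{n-1}})=-\alpha_{J_0}+q\int_0^\infty e^{-qt}\alpha_{\J_t}\,dt .
\]
So the reduced problem has the same optimal strategies. Its optimal costs are $v_i=V_i-\alpha_i$ for $i=1,2$ and $v_0=V_0(b)-\alpha_0$. We have $\Kh_{21}=\Kh_{20}=0$ and $\Kh_{12}=K$. By (A1),
\begin{equation}\label{tri}
0\le\Kh_{10}\le K\le\Kh_{10}+\Kh_{02},\qquad \Kh_{01}\ge0,\qquad\Kh_{02}\ge0 .
\end{equation}
Condition (R) becomes $\Kh_{01}=\Kh_{02}$.

Let $H_i(u)=\sigma_iu+\ah_i$ for $i=1,2$. The analytic arguments of Sections \ref{sec:basic}--\ref{sec:main} use only the following two properties of these functions.
\begin{itemize}
\item[(P1)] $H_i$ is Lipschitz, and $H_i(u')-H_i(u)\ge\sigma_i(u'-u)$ for $u<u'$.
\item[(P2)] $\kappa\geq0$, the difference $H_1(u)-H_2(u)$ has the sign of $u+\kappa$, and $\eta:=H_1(-\kappa)\le\ah_0$.
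\end{itemize}
The last inequality follows from (A2), since $\eta=a_2-qK_{21}-\sigma_2\kappa\le a_0-qK_{21}\leq\ah_0$.

Let $S_i$ be the inverse of $H_i$, and let $S=\max\{S_1,S_2\}$. These functions are strictly increasing, have Lipschitz constant at most $1/\sigma_2$, and equal $-\kappa$ at $\eta$. By (P2),
\begin{equation}\label{S}
S=S_1\ \text{on }(-\infty,\eta],\qquad S=S_2\ \text{on }[\eta,\infty).
\end{equation}

Put $g(x)=h(x)+\lambda\rho\,\E(Y-x)^+$ and $k(x)=q+\lambda\Fb(x)$. For a Lipschitz function $f$ on $[0,b]$, define
\begin{equation}\label{M}
\begin{aligned}
\M f(x)&=(\lambda+q)f(x)-\lambda\E f((x-Y)^+)-g(x)\\
&=qf(0)+\int_0^xk(x-y)f'(y)\,dy-g(x),
\end{aligned}
\end{equation}
and
\[
\Lo_if=H_i(f')-\M f,\qquad i=1,2.
\]
The function $\M f$ is Lipschitz, and the kernel $k$ is positive and non-increasing.

We write $f\preceq\tilde f$ if $f(0)\le\tilde f(0)$ and $f'\le\tilde f'$ a.e. In that case $\tilde f-f$ is non-negative and non-decreasing, and $\M\tilde f-\M f\ge q(\tilde f(0)-f(0))$.

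\begin{lemma}\label{volterra}
Split $[0,b]$ into finitely many intervals, and on each of them let $R(x,\cdot)$ be one of $S_1$, $S_2$, $S$.

(a) For each $c\in\mathbb R$ there is a unique Lipschitz function $f$ with $f(0)=c$ and $f'=R(x,\M f)$ a.e.

(b) If $f$ and $\tilde f$ are Lipschitz, $f(0)\le\tilde f(0)$, $f'\le R(x,\M f)$ a.e.\ and $\tilde f'\ge R(x,\M\tilde f)$ a.e., then $f\preceq\tilde f$.

Both statements also hold on each initial subinterval of $[0,b]$.
\end{lemma}

\begin{proof}
By \eqref{M}, the equation in (a) is a Volterra equation for $f'$ with a bounded kernel and a Lipschitz nonlinearity. Picard iteration in $L^\infty$ gives a unique solution. In (b), the function $e=(f'-\tilde f')^+$ satisfies
\[
\sigma_2e(x)\le(\M f(x)-\M\tilde f(x))^+\le(\lambda+q)\int_0^xe(y)\,dy\quad\text{a.e.}
\]
By Gronwall's inequality, $e=0$ a.e.
\end{proof}

For $c\in\mathbb R$ and $y\in[0,b]$, we use three solutions with initial value $c$:
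\[
\begin{array}{ll}
G_c: & R=S_1\text{ on }[0,b],\\[2pt]
U_{c,y}: & R=S_1\text{ on }[0,y]\text{ and }R=S_2\text{ on }(y,b],\\[2pt]
\Ub_{c,y}: & R=S_1\text{ on }[0,y]\text{ and }R=S\text{ on }(y,b].
\end{array}
\]
They agree on $[0,y]$. We put $\Ub_c=\Ub_{c,0}$, and for $y<0$ we put $U_{c,y}=U_{c+y,0}$. By Gronwall's inequality, these functions and their images under $\M$ depend continuously on $(c,y)$ in the uniform norm. By Lemma \ref{volterra}(b), they increase with $c$ in the order $\preceq$, and
\begin{equation}\label{order}
U_{c,y}\preceq\Ub_c\quad(y\le b),\qquad
G_c\preceq\Ub_{c,y'}\preceq\Ub_{c,y}\quad(0\le y\le y'\le b).
\end{equation}

\begin{lemma}\label{minimum}
Let $y\in[0,b]$, and let $f$ and $\tilde f$ be Lipschitz. Suppose that $\Lo_2\tilde f\le\Lo_2f$ a.e.\ on $(y,b)$ and that $f\le\tilde f$ on $[0,y]\cup\{b\}$. Then $f\le\tilde f$ on $[0,b]$. If also $f(b)<\tilde f(b)$, then $f<\tilde f$ on $[y,b]$.
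\end{lemma}

\begin{proof}
Let $d=\tilde f-f$. For almost every $x\in(y,b)$,
\begin{equation}\label{mp}
H_2(\tilde f'(x))-H_2(f'(x))\le(\lambda+q)d(x)-\lambda\E d((x-Y)^+).
\end{equation}
Suppose that $\min d=-\varepsilon<0$. The minimum is attained at some $x_0\in(y,b)$. The right-hand side of \eqref{mp} is at most $(\lambda+q)d(x)+\lambda\varepsilon$, which is negative near $x_0$. Hence $d'<0$ a.e.\ near $x_0$, which is impossible at an interior minimum. So $d\ge0$.

Now \eqref{mp} and (P1) give $\sigma_2d'\le(\lambda+q)d$ a.e.\ on $(y,b)$. Therefore $d(b)\le e^{(\lambda+q)b/\sigma_2}d(x)$ for $x\in[y,b]$, which proves the last statement.
\end{proof}

\section{Hamilton-Jacobi-Bellman equations}\label{sec:hjb}

Let $C_t$ be the discounted reduced cost incurred up to and including time $t$. The system regenerates when the store is full, and then waits an exponential time for the next demand. This gives the standard dynamic programming relations (compare \cite[Section 4]{AFM})
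\begin{align}
v_i(x)&=\inf_\pi\E\left[C_{\tau_b}+e^{-q\tau_b}v_0\right],\qquad i=1,2,\label{dpp}\\
(\lambda+q)v_0&=\ah_0+g(b)+\lambda\E\min_{j=1,2}\left\{\Kh_{0j}+v_j((b-Y)^+)\right\}.\label{dpp0}
\end{align}
The Hamilton-Jacobi-Bellman system is
\[
\min\{\Lo_1v_1,\;K+v_2-v_1\}=0,\qquad\min\{\Lo_2v_2,\;v_1-v_2\}=0 .
\]
We need only the corresponding inequalities.

\begin{definition}
A pair $(f_1,f_2)$ of Lipschitz functions on $[0,b]$ is a \emph{supersolution with terminal value} $w$ if $\Lo_1f_1\ge0$ and $\Lo_2f_2\ge0$ a.e., and
\[
0\le f_1-f_2\le K,\qquad f_1(b)\le w+\Kh_{10},\qquad f_2(b)\le w .
\]
\end{definition}

Take any Lipschitz functions $f_1$, $f_2$, $\bar f$ and any number $w$. Put $f_0(b)=w$ and
\[
\Lambda=\ah_0+g(b)+\lambda\E\bar f((b-Y)^+)-(\lambda+q)w .
\]
In phases $1$ and $2$ the inventory rises at a positive speed between demands, so it spends no time in Lebesgue null sets. The change of variables formula and compensation of the demands give, for every admissible strategy,
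\begin{equation}\label{dynkin}
C_t+e^{-qt}f_{\J_t}(X_t)=f_{J_0}(X_0)+M_t+\int_0^te^{-qs}\ell_s\,ds+\sum_{T_n\le t}e^{-qT_n}\Delta_n .
\end{equation}
The terms are as follows.
\begin{itemize}
\item $M$ is a uniformly integrable martingale with mean zero.
\item $\ell_s=\Lo_if_i(X_s)$ in phase $i=1,2$, and $\ell_s=\Lambda$ in phase $0$.
\item $\Delta_n=\Kh_{ij}+f_j(X_{T_n})-f_i(X_{T_n})$ for a switch from $i\ne0$ to $j$, and $\Delta_n=\Kh_{0j}+f_j(X_{T_n})-\bar f(X_{T_n})$ for a restart in phase $j$.
\end{itemize}
Unless stated otherwise, we take $\bar f=\min_{j=1,2}(\Kh_{0j}+f_j)$.

\begin{proposition}\label{verification}
Let $(f_1,f_2)$ be a supersolution with terminal value $w$.

(a) If $w=v_0$, then $f_i\le v_i$ on $[0,b)$ for $i=1,2$.

(b) If $\Lambda\ge0$, then $w\le v_0$.
\end{proposition}

\begin{proof}
All the $\Delta_n$ are non-negative, and $\ell_s\ge0$ before $\tau_b$. For (a), take expectations in \eqref{dynkin} at time $\tau_b$ and use \eqref{dpp}. In (b), $\ell_s\ge0$ for almost all $s$. Start at $b$, take expectations and let $t\to\infty$.
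\end{proof}

The function $\Ub_c$ solves $\min\{\Lo_1f,\Lo_2f\}=0$, which is the equation of the problem without switching costs. The map $c\mapsto\M\Ub_c(b)$ is continuous and increases at rate at least $q$. So there is a unique $c_*$ with
\[
\M\Ub_{c_*}(b)=\eta .
\]
The derivative $G_c'=S_1(\M G_c)$ is Lipschitz. Define
\[
I_c=\{x\in[0,b]:G_c'(x)\ge-\kappa\}=\{x\in[0,b]:\M G_c(x)\ge\eta\}.
\]
These closed sets increase with $c$.

\begin{lemma}\label{cstar}
We have $\Ub_{c_*}(b)\le v_0$. For $c\ge c_*$, the set $I_c$ is not empty and $G_c'(0)\ge-\rho$.
\end{lemma}

\begin{proof}
The pair $(\Ub_{c_*},\Ub_{c_*})$ is a supersolution with terminal value $\Ub_{c_*}(b)$. By \eqref{tri} and (P2), $\Lambda\ge\ah_0-\eta\ge0$. So the first claim follows from Proposition \ref{verification}(b).

If $I_c$ is empty, then $\Ub_c=G_c$ by \eqref{S}. Hence $\M\Ub_c(b)<\eta$, and so $c<c_*$.

Let $c\ge c_*$, put $P=G_c'$, and suppose that $P(0)<-\rho$. Let $u=-\rho$ if $h(0)=\min h$, and $u=-\kappa$ otherwise. By (A3),
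\[
-\rho\le u\le-\kappa\le0,\qquad h(0)-\min h\le(\sigma_1-\lambda\E Y)(u+\rho).
\]
Since $I_c$ is not empty, there is a first point $x$ with $P(x)=u$. From $H_1(P)=\M G_c$ and \eqref{M},
\[
H_1(P(x))-H_1(P(0))=q\int_0^xP(y)\,dy+\lambda\int_0^x\Fb(x-y)(P(y)+\rho)\,dy+h(0)-h(x).
\]
The left-hand side is larger than $\sigma_1(u+\rho)$. As $P\le u\le0$ on $[0,x]$, the right-hand side is at most $\lambda(u+\rho)\E Y+h(0)-\min h\le\sigma_1(u+\rho)$. This is a contradiction.
\end{proof}

The next lemma is where the convexity of $h$ is used.

\begin{lemma}\label{shape}
Let $c\ge c_*$. Then $I_c$ is an interval $[m_c,z_c]$. If $z_c<b$, let $\widetilde G$ be the function that equals $G_c$ on $[0,z_c]$ and is affine with slope $-\kappa$ on $[z_c,b]$. Then $\M\widetilde G$ is non-increasing on $[z_c,b]$.
\end{lemma}

\begin{proof}
Put $P=G_c'$. Differentiating \eqref{M}, we get $(\M G_c)'=D$ a.e., where
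\[
D(x)=\int_0^xk(x-y)P'(y)\,dy+r(x),\qquad r(x)=qP(0)+\lambda(P(0)+\rho)\Fb(x)-h'_+(x),
\]
and $h'_+$ is the right derivative of $h$. By Lemma \ref{cstar} and convexity, $r$ is non-increasing. Both $r$ and $D$ are right-continuous on $[0,b)$. Since $H_1(P)=\M G_c$, property (P1) shows that almost everywhere $P'$ has the sign of $D$ and $\sigma_1|P'|\le|D|$.

Let $\xi$ be the first point of $[0,b)$ with $D(\xi)\le0$, or $\xi=b$ if there is none. Then $P'\ge0$ a.e.\ on $[0,\xi]$. Since $k$ and $r$ are non-increasing,
\begin{equation}\label{past}
\int_0^\xi k(x-y)P'(y)\,dy+r(x)\le D(\xi)\le0\qquad\text{for }\xi\le x<b .
\end{equation}
For these $x$ it follows that
\[
D(x)\le\int_\xi^xk(x-y)P'(y)\,dy\le\frac{\lambda+q}{\sigma_1}\int_\xi^xD(y)^+\,dy .
\]
By Gronwall's inequality, $D\le0$ on $[\xi,b)$. So $P$ is non-decreasing on $[0,\xi]$ and non-increasing on $[\xi,b]$, and $I_c$ is an interval.

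If $z_c<b$, then $z_c\ge\xi$ and $P(z_c)=-\kappa$. Hence $\widetilde G'$ is Lipschitz, and for almost every $x>z_c$,
\[
(\M\widetilde G)'(x)=\int_0^{z_c}k(x-y)P'(y)\,dy+r(x).
\]
This is non-positive by \eqref{past}, because $P'\le0$ a.e.\ on $[\xi,z_c]$.
\end{proof}

By \eqref{S}, the slow rate is preferred where $\M f\ge\eta$. The following result says that if it is preferred at $b$, then it is preferred on all of $[m_c,b]$. It does not require the derivative of the solution to be monotone.

\begin{proposition}\label{key}
Let $c\ge c_*$ and $y\in[m_c,b]$. If $\M\Ub_{c,y}(b)\ge\eta$, then $\M\Ub_{c,y}\ge\eta$ on $[m_c,b]$, and consequently $\Ub_{c,y}=U_{c,y}$.
\end{proposition}

\begin{proof}
Write $U=\Ub_{c,y}$ and $z=z_c$. Since $G_c\preceq U$, we have $\M U\ge\M G_c\ge\eta$ on $[m_c,z]$. So we may assume $z<b$. If $y>z$, then $U=G_c$ because $\M G_c<\eta$ on $(z,b]$, and this contradicts $\M U(b)\ge\eta$. Hence $y\le z$.

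Suppose that the minimum of $\M U$ on $[z,b]$ is less than $\eta$. It is then attained at some $x_0\in(z,b)$. Let $d=U-\widetilde G$, with $\widetilde G$ as in Lemma \ref{shape}. On $[0,z]$ we have $d'\ge0$ a.e. On $(z,b)$, the function $d'=S(\M U)+\kappa$ is continuous and has a negative minimum $-\varepsilon$ at $x_0$. Thus $d'\ge-\varepsilon$ a.e.\ on the whole of $[0,b]$.

For $x>x_0$, Lemma \ref{shape} and the first expression in \eqref{M} now give
\begin{align*}
\M U(x)-\M U(x_0)&\le(\lambda+q)\big(d(x)-d(x_0)\big)-\lambda\E\left[d((x-Y)^+)-d((x_0-Y)^+)\right]\\
&\le(\lambda+q)\big(d(x)-d(x_0)\big)+\lambda\varepsilon(x-x_0)\\
&=-q\varepsilon(x-x_0)+o(x-x_0).
\end{align*}
This contradicts the choice of $x_0$. The equality $U=U_{c,y}$ follows from \eqref{S} and uniqueness.
\end{proof}

Since $\M G_c<\eta$ on $[0,m_c)$, we have $\Ub_c=\Ub_{c,m_c}$. Proposition \ref{key} therefore gives
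\begin{equation}\label{free}
\Ub_c=U_{c,m_c}\qquad\text{for }c\ge c_* .
\end{equation}

\section{Optimality of Doshi strategies}\label{sec:main}

For $c\ge c_*$ we consider two families of functions, with thresholds on opposite sides of $m_c$.

The \emph{low functions} are $U_{c,y}$ with $y\le m_c$. On $[0,m_c)$ we have $G_c'=S_1(\M G_c)\ge S_2(\M G_c)$. Hence, by Lemma \ref{volterra}(b), the low functions increase with $y$ in the order $\preceq$. The largest is $\Ub_c$, by \eqref{free}. Each low function $f$ satisfies
\begin{equation}\label{low}
\Lo_2f\ge0\ \text{a.e.\ on }[0,b],\qquad\Lo_2f=0\ \text{a.e.\ on }(m_c,b).
\end{equation}

Let $\bar y_c$ be the largest $y\in[m_c,b]$ with $\M\Ub_{c,y}(b)\ge\eta$. The \emph{high functions} are $\Ub_{c,y}$ with $m_c\le y\le\bar y_c$. By \eqref{order}, Proposition \ref{key} applies to all of them. So each high function $f=\Ub_{c,y}$ satisfies, almost everywhere,
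\begin{equation}\label{high}
\Lo_1f\ge0\ \text{on }[0,b],\qquad\Lo_2f\le0\ \text{on }(m_c,b),\qquad\Lo_2f=0\ \text{on }(y,b).
\end{equation}

\begin{lemma}\label{pair}
Let $f_1$ be a high function and $f_2$ a low function for the same $c\ge c_*$. Suppose that $G_c-f_2\le K$ on $[0,b]$ and $0\le f_1(b)-f_2(b)\le\Kh_{10}$. Then $(f_1,f_2)$ is a supersolution with terminal value $f_2(b)$.
\end{lemma}

\begin{proof}
By \eqref{low} and \eqref{high}, only $0\le f_1-f_2\le K$ needs proof. On $[0,m_c]$ we have $f_2\le\Ub_c=G_c=f_1$, and on $(m_c,b)$ we have $\Lo_2f_1\le0=\Lo_2f_2$. So $f_2\le f_1$ by Lemma \ref{minimum}.

Write $f_1=\Ub_{c,y}$. Then $f_1=G_c\le f_2+K$ on $[0,y]$, and $f_1(b)\le f_2(b)+K$ by \eqref{tri}. On $(y,b)$ we have $\Lo_2(f_2+K)=-qK\le0=\Lo_2f_1$. So $f_1\le f_2+K$, again by Lemma \ref{minimum}.
\end{proof}

We now choose the low function so that it matches the switching costs.

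\begin{lemma}\label{choose}
There are $c\ge c_*$ and $y_2\in[-K,m_c]$ such that $f_2=U_{c,y_2}$ satisfies $f_2(b)=v_0$ and
\begin{equation}\label{match}
\max\Big\{\max_{[0,b]}(G_c-f_2)-K,\ \ G_c(b)-f_2(b)-\Kh_{10}\Big\}=0 .
\end{equation}
\end{lemma}

\begin{proof}
The values $\Ub_c(b)$ and $U_{c,y}(b)$ are continuous in $(c,y)$ and increase with $c$ at rate at least one. By Lemma \ref{cstar}, there is $c_0\ge c_*$ with $\Ub_{c_0}(b)=v_0$. Put $m=m_{c_0}$. For $y\in[-K,m]$, let $c(y)$ be the solution of $U_{c,y}(b)=v_0$. The function $c(\cdot)$ is continuous. Moreover, $c(y)\ge c_0$ by \eqref{order}, and $c(m)=c_0$ by \eqref{free}.

We claim that $y\le m_{c(y)}$. Otherwise $c=c(y)$ satisfies $m_c<y\le m$, and so $c>c_0$. Since $m\in I_{c_0}\subset I_c$, the interval $[y,m]$ lies in $I_c$, where $G_c'\le S_2(\M G_c)$. Lemma \ref{volterra}(b) gives $U_{c,m}\preceq U_{c,y}$. Therefore
\[
v_0=U_{c,y}(b)\ge U_{c,m}(b)>U_{c_0,m}(b)=v_0,
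\]
which is absurd.

Let $N(y)$ be the left-hand side of \eqref{match} for $c=c(y)$ and $f_2=U_{c(y),y}$. It is continuous in $y$. We have $N(m)\le0$ because $G_{c_0}\le\Ub_{c_0}$. We have $N(-K)\ge0$ because $G_c(0)-U_{c,-K}(0)=K$. Take for $y_2$ a zero of $N$, and take $c=c(y_2)$.
\end{proof}

It remains to find a high function with a suitable value at $b$.

\begin{lemma}\label{partner}
For $c$ and $f_2$ as in Lemma \ref{choose}, there is a high function $f_1$ with
\[
f_1(b)=\min\{\Ub_c(b),\,v_0+\Kh_{10}\}.
\]
The pair $(f_1,f_2)$ is a supersolution with terminal value $v_0$.
\end{lemma}

\begin{proof}
The high functions form a continuous family that joins $\Ub_c$ to $f:=\Ub_{c,\bar y_c}$. For the existence of $f_1$, it is therefore enough to show that $w:=f(b)-\Kh_{10}\le v_0$.

Suppose that $w>v_0$. By \eqref{match}, $G_c(b)\le v_0+\Kh_{10}$, so $\bar y_c<b$. By continuity and the definition of $\bar y_c$, we get $\M f(b)=\eta$. Since
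\[
U_{c,y_2}(b)=v_0<w\le f(b)\le U_{c,m_c}(b),
\]
there is a low function $\tilde f\ge f_2$ with $\tilde f(b)=w$. It satisfies $G_c-\tilde f\le K$. By Lemma \ref{pair}, $(f,\tilde f)$ is a supersolution with terminal value $w$. By \eqref{tri},
\[
\min\{\Kh_{01}+f,\ \Kh_{02}+\tilde f\}\ge f+\min\{\Kh_{01},\ \Kh_{02}-K\}\ge f-\Kh_{10}.
\]
Hence, for this pair,
\[
\Lambda\ge\ah_0-\M f(b)+q\Kh_{10}\ge\ah_0-\eta\ge0 .
\]
Proposition \ref{verification}(b) gives $w\le v_0$, a contradiction.

Finally, $\Ub_c(b)\ge f_2(b)=v_0$, so $0\le f_1(b)-f_2(b)\le\Kh_{10}$ and Lemma \ref{pair} applies to $(f_1,f_2)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume (A1)--(A3), and let $F$ be any distribution on $(0,\infty)$ with finite mean. There are critical numbers $(y_2,y_1)$ with the following properties.

(a) From any level in phase $2$, and from any level $x\le y_1$ in phase $1$, it is optimal to follow the Doshi strategy $(y_2,y_1)$ until the store is full; that is, this strategy attains the infimum in \eqref{dpp}. With $c=V_1(0)$,
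\[
V_2=K_{21}+U_{c,y_2}\ \text{on }[0,b),\qquad V_1=G_c\ \text{on }[0,y_1]\cap[0,b).
\]

(b) If (R) holds, this Doshi strategy is optimal among all admissible strategies from each of these states and from the full store.

(c) If $K_{20}<K_{21}+K_{10}$, the optimal switching zone $\{x\in[0,b):V_2(x)=K_{21}+V_1(x)\}$ is exactly $\{x\in[0,b):x\le y_2\}$.
\end{theorem}

\begin{proof}
Take $c$, $y_2$, $f_1$ and $f_2$ from Lemmas \ref{choose} and \ref{partner}. By Proposition \ref{verification}(a),
\begin{equation}\label{lowerbound}
G_c\le f_1\le v_1,\qquad f_2\le v_2\qquad\text{on }[0,b).
\end{equation}
If $G_c-f_2=K$ at some point of $[0,b)$, let $y_1$ be such a point. Then $y_1>y_2$, since $G_c=f_2$ at all levels $x\le y_2$. If there is no such point, let $y_1=b$. In that case \eqref{match} and $\Kh_{10}\le K$ give $G_c(b)=v_0+\Kh_{10}$.

(a) Apply \eqref{dynkin} to the functions $G_c$ and $f_2$, with $w=v_0$, under the Doshi strategy started from one of the stated states. In phase $1$ the level stays in $[0,y_1]$, and $\Lo_1G_c=0$. Time in phase $2$ is spent above $y_2$, where $\Lo_2f_2=0$. So $\ell_s=0$ for almost all $s<\tau_b$.

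Every switch up to $\tau_b$ has $\Delta_n=0$. Indeed, switches from $2$ to $1$ occur where $G_c=f_2$, and switches from $1$ to $2$ occur where $G_c=f_2+K$. A shutdown from phase $2$ uses $f_2(b)=v_0$. A shutdown from phase $1$ occurs only if $y_1=b$, and then $G_c(b)=v_0+\Kh_{10}$.

Hence $\E[C_{\tau_b}+e^{-q\tau_b}v_0]$ equals $G_c(x)$ or $f_2(x)$, according to the initial phase. Together with \eqref{dpp} and \eqref{lowerbound}, this proves (a). It also shows that $f_1=G_c$ on $[0,y_1]$.

(b) We have $\Kh_{01}=\Kh_{02}$ and $v_2=f_2\le f_1\le v_1$. So \eqref{dpp0} becomes
\begin{equation}\label{neumann}
\M f_2(b)=\ah_0+\lambda\Kh_{02}.
\end{equation}
Apply \eqref{dynkin} to $f_1$, $f_2$ and $w=v_0$. Here $\bar f=\Kh_{02}+f_2$, and \eqref{neumann} says that $\Lambda=0$. The restarts of the Doshi strategy have $\Delta_n=0$, because $f_1=f_2$ at levels $x\le y_2$. All the other terms $\ell_s$ and $\Delta_n$ vanish as in (a). Letting $t\to\infty$, we find that the reduced cost of the strategy is $f_1(x)$, $f_2(x)$ or $v_0$, according to the initial phase. By (a), this is the optimal cost.

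(c) The hypothesis says that $\Kh_{10}>0$. By \eqref{match}, $G_c-f_2$ is then positive somewhere. The function $d=\Ub_c-f_2$ is non-negative and non-decreasing, and $d\geq G_c-f_2$. So $\Ub_c(b)>v_0$, and hence $f_1(b)>f_2(b)$. Lemma \ref{minimum} gives $f_1>f_2$ on $[m_c,b]$.

On $[0,m_c]$ we have $f_1-f_2=d$, which is positive if $y_2<0$. If $y_2\ge0$ and $d(x)=0$ for some $x\in(y_2,m_c)$, then $G_c=f_2$ on $[0,x]$. This gives $H_1(G_c')=H_2(G_c')$ on $(y_2,x)$, which is impossible because $G_c'<-\kappa$ there. Thus $v_1\ge f_1>f_2=v_2$ at all levels above $y_2$. At levels $x\le y_2$ we have $v_1=v_2$ by (a).
\end{proof}

The next theorem treats the long-run average cost, which is the criterion of \cite{DST}. Let $\mathcal C^\pi_t$ be the expected undiscounted cost of the strategy $\pi$ up to time $t$.

\begin{theorem}\label{average}
Assume (A1), (A2), (R), and (A3) with $q=0$. Let $F$ be any distribution on $(0,\infty)$ with finite mean. There are a Doshi strategy $\pi^*$ and constants $\zeta$ and $B$ such that
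\[
\mathcal C_t^{\pi^*}\le\zeta t+B\qquad\text{and}\qquad\mathcal C_t^\pi\ge\zeta t-B
\]
for every initial state, every admissible $\pi$ and every $t\ge0$. In particular, $\pi^*$ minimizes the long-run average cost from every initial state.
\end{theorem}

\begin{proof}
Write $\kappa_q$ for $\kappa$. For $q\in(0,1]$, assumption (A3) holds with the penalty $\rho+\kappa_q-\kappa_0$, which tends to $\rho$ as $q\to0$. Let $c^q$, $y_i^q$ and $f_i^q$ be the objects in the proof of Theorem \ref{main} for this discount rate and penalty.

Comparison with a fixed Doshi strategy shows that $qc^q=qV_1(0)$ is bounded. Also $y_2^q\ge-K$ and $|f_i^q(0)-c^q|\le K$. By \eqref{M} and Gronwall's inequality, the functions $f_i^q$ are uniformly Lipschitz. So along some sequence $q\to0$ we have $qc^q\to\zeta$, $y_i^q\to y_i$, and $f_i^q-c^q\to f_i$ uniformly. Then $\M f_i^q$ converges uniformly to
\[
\M^0f_i(x):=\zeta+\lambda f_i(x)-\lambda\E f_i((x-Y)^+)-g(x).
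\]

We pass to the limit in the relations satisfied by $f_1^q$ and $f_2^q$, writing those for the derivatives in integrated form. This gives the following, with $q=0$ in the definitions of $S_i$ and $\ah_0$.
\begin{itemize}
\item $f_i'\ge S_i(\M^0f_i)$ a.e., with equality below $y_1$ for $i=1$ and above $y_2$ for $i=2$.
\item $0\le f_1-f_2\le K$, $\ f_1(b)-f_2(b)\le\Kh_{10}$, and $\M^0f_2(b)=\ah_0+\lambda\Kh_{02}$.
\item $f_1=f_2$ at all levels $x\le y_2$.
\item $f_1(y_1)-f_2(y_1)$ equals $K$ if $y_1<b$, and equals $\Kh_{10}$ if $y_1=b$.
\end{itemize}
For the third item when $y_2=0$, we use $f_1^q(0)-f_2^q(0)=\max\{-y_2^q,0\}$. For the fourth item when $y_1=b$, we use $\Kh_{10}\le K$. The last two items show that $y_2<y_1$ unless both equal $b$. Let $\pi^*$ be the Doshi strategy $(y_2,y_1)$.

On finite time intervals, identity \eqref{dynkin} holds with $q=0$ and $w=f_2(b)$, if $C_t$, $\M$ and $\Lambda$ are replaced by $C_t-\zeta t$, $\M^0$ and $\Lambda-\zeta$. Here $\Lambda-\zeta=0$. For every strategy, the terms $\ell_s$ and $\Delta_n$ are non-negative. For $\pi^*$ they vanish, except that a switch at time zero may have $\Delta_1\in[0,K]$. The functions $f_i$ are bounded, and the undiscounted reduced cost differs from the original cost by the bounded quantity $\alpha_{\J_t}-\alpha_{J_0}$. Taking expectations proves both inequalities.
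\end{proof}

\section{The value functions and the critical numbers}\label{sec:value}

Let $W_i$ be the $q$-scale function of the uncontrolled inventory process in phase $i$, extended by zero to negative arguments; see \cite[Chapter 8]{Kyp}. Let $Z_i(x)=1+q\int_0^xW_i(y)\,dy$, and write $*$ for convolution on $[0,x]$. Taking Laplace transforms shows that $\sigma_iW_i-k*W_i=1$.

Hence, for bounded $\varphi$, the function $f=W_i*\varphi$ solves $\sigma_if'-k*f'=\varphi$ with $f(0)=0$. Also $\sigma_iZ_i'-k*Z_i'=q$. Since $\Lo_2G_c=-(\sigma_1-\sigma_2)(G_c'+\kappa)$, we obtain from \eqref{M}
\begin{align*}
G_c(x)&=cZ_1(x)-\int_0^xW_1(x-s)\big(g(s)+a_1\big)\,ds,\\
U_{c,y}(x)&=G_c(x)+(\sigma_1-\sigma_2)\int_{y^+}^bW_2(x-s)\big(G_c'(s)+\kappa\big)\,ds+\min\{y,0\}\,Z_2(x).
\end{align*}
The second formula has the form of the identities for refracted processes in \cite{KL}.

For $y\in[-K,b]$, let $\gamma(y)$ be the solution $c$ of
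\[
\M U_{c,y}(b)=\ah_0+\lambda\Kh_{02}.
\]
The left-hand side is affine in $c$ with slope at least $q$, so $\gamma(y)$ is explicit. Put $d_y=G_{\gamma(y)}-U_{\gamma(y),y}$. Under our assumptions, the critical numbers can be found from a search over the single parameter $y$, with no verification step.

\begin{proposition}\label{search}
Assume (A1)--(A3) and (R). Then
\[
V_1(0)=\min\Big\{\gamma(y):\ y\in[-K,b],\ \ \max_{[0,b]}d_y\ge K\ \text{ or }\ d_y(b)\ge\Kh_{10}\Big\}.
\]
Let $y$ be a minimizer. Let $y'$ be a point of $[0,b)$ with $d_y(y')\ge K$, or $y'=b$ if there is none. Then the Doshi strategy $(y,y')$ is optimal from level $0$ in phase $1$. The pair $(y_2,y_1)$ of Theorem \ref{main} is of this form.
\end{proposition}

\begin{proof}
Let $y$ satisfy the constraint, put $c=\gamma(y)$, and choose $y'$ as stated. If $y'<b$, then $y'>y$. If $y'=b$, then $d_y(b)\ge\Kh_{10}$. Apply \eqref{dynkin} to $G_c$ and $U_{c,y}$, with $w=U_{c,y}(b)$ and $\bar f=\Kh_{02}+U_{c,y}$. Under the Doshi strategy $(y,y')$ started from level $0$ in phase $1$, we have $\ell_s=0$ for almost all $s$ and $\Delta_n\le0$. So its cost is at most $\gamma(y)$, and in particular $V_1(0)\le\gamma(y)$.

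By \eqref{neumann}, $\gamma(y_2)=V_1(0)$. By \eqref{match}, $y_2$ satisfies the constraint.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{First example: two manufacturing units}

The first example of \cite{AFM} has $\sigma_1=3$, $\sigma_2=3/2$, $q=0.1$, $h(x)=x/1000$ and $(a_0,a_2,a_1)=(1,21,41)/1000$. Its switching costs are $K_{12}=1$, $K_{21}=K_{20}=K_{02}=2$ and $K_{01}=K_{10}=4$.

Lower $K_{10}$ to $K_{12}+K_{20}=3$. Then (A1), (A2) and (R) hold, and (A3) reads $\rho\ge11/75$. For every such penalty, Theorem \ref{main}(b) applies for every capacity, every arrival rate and every demand distribution with finite mean. If $y_1<b$, the strategy never pays $K_{10}$, so it is also optimal for the original value $K_{10}=4$.

In \cite{AFM}, the demands are exponential and losing an amount $y$ costs $p(y)=0.8+0.4y$. This case is included. For exponential demands, lack of memory makes any penalty $p$ equivalent to the linear one with $\rho=\E p(Y)/\E Y$, and here $\rho\ge0.4$.

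\subsection{Second example: where additional bands come from}\label{sec:extra}

The two examples of \cite{AFM} in which Doshi strategies are not optimal violate both (R) and the triangle inequality $K_{21}\le K_{20}+K_{01}$. The following result shows the role of the two restrictions in Theorem \ref{main}(b) when (A1)--(A3) hold.

\begin{proposition}
Assume (A1)--(A3).

(a) If $K_{10}<K_{12}+K_{20}$ and $h(x)=\beta x$ with $\beta$ large enough, then no Doshi strategy is optimal for the discounted cost from every initial state.

(b) Suppose that $K_{02}-K_{12}<K_{01}<K_{02}+K_{21}$, that $K_{20}<K_{21}+K_{10}$, and that $F$ charges every open subinterval of $(0,b)$. If the numbers in Theorem \ref{main} satisfy $0\le y_2<y_1<b$, then no Doshi strategy is optimal for the discounted cost from the full store.
\end{proposition}

\begin{proof}
(a) Staying in phase $1$ until the store is full shows that
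\[
\limsup_{x\uparrow b}V_1(x)\le K_{10}+V_0(b)<K_{12}+K_{20}+V_0(b)=K_{12}+V_2(b-).
\]
So a Doshi strategy with upper critical number below $b$ is not optimal in phase $1$ near $b$.

If the upper critical number is $b$, start from level $0$ in phase $1$. Compare with the strategy that switches at once and never uses phase $1$ again. The latter has no more inventory at any time, and strictly less on an initial time interval. Its saving in holding cost is a positive multiple of $\beta$, while the other costs do not depend on $\beta$. This holds uniformly in the lower critical number, so the comparison strategy is better for large $\beta$.

(b) By Theorem \ref{main}(a), $V_2-V_1$ is continuous on $[0,y_1]$. It equals $K_{21}$ on $[0,y_2]$ and $-K_{12}$ at $y_1$. So restarting in phase $1$ is strictly better than restarting in phase $2$ just above $y_2$, and strictly worse just below $y_1$. By \eqref{dpp0}, a Doshi strategy that is optimal from the full store must have its lower critical number $z$ in $(y_2,y_1)$.

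With positive probability, this strategy restarts in phase $2$ and the next demand brings the level into $(y_2,z)$ before the store is full. It then switches to phase $1$, which is strictly suboptimal by Theorem \ref{main}(c).
\end{proof}

The hypothesis in (a) is compatible with (A1) and (R): take $K_{01}=2$ and all other switching costs equal to $1$. So the restriction on the initial state in Theorem \ref{main}(b) cannot be removed. In such an example every Doshi strategy fails the verification test of \cite{AFM}, although one of them is optimal from every state that it can enter.

\subsection{Third example: adjustable production rates}

Let $\Sigma_1$ and $\Sigma_2$ be non-empty compact subsets of $(0,\infty)$ with $\max\Sigma_2<\min\Sigma_1$. In phase $i$, the controller may use any rate in $\Sigma_i$ and change it at no cost. Producing at rate $\sigma$ costs $a(\sigma)$ per unit time, where $a:[0,\infty)\to[0,\infty)$ is convex and non-decreasing, and $a_0=a(0)$. Changes of phase cost $K_{ij}$ as before. Put
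\[
\sigma_i=\min\Sigma_i,\qquad H_i(u)=\min_{\sigma\in\Sigma_i}\{\sigma u+a(\sigma)\}-q\alpha_i .
\]
The function $H_1-H_2$ increases at rate at least $\min\Sigma_1-\max\Sigma_2$. Let $-\kappa$ be its zero.

\begin{theorem}
In this model, assume (A1) and (A3) with the above $\sigma_1$ and $\kappa$. Then Theorems \ref{main} and \ref{average} hold, with (R) where it is stated there. The phase is controlled by the Doshi strategy, and the rate in phase $i$ at level $x$ minimizes $\sigma f_i'(x)+a(\sigma)$ over $\Sigma_i$, where $f_i$ is the function constructed in the corresponding proof.
\end{theorem}

\begin{proof}
Property (P1) is clear. We have $\kappa\ge0$ because $H_1(0)\ge H_2(0)$. Let $\sigma'\in\Sigma_1$ attain the minimum in $H_1(-\kappa)=\eta$, and write $\sigma_2=\theta\sigma'$ with $0<\theta<1$. By convexity,
\[
\eta+qK_{21}\le a(\sigma_2)-\kappa\sigma_2\le(1-\theta)a_0+\theta\eta .
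\]
So $\eta\le a_0-qK_{21}\le\ah_0$, which completes (P2).

In \eqref{dynkin}, the term $\ell_s$ in phase $i$ is now at least $\Lo_if_i(X_s)$, with equality when a minimizing rate is used. A Borel choice $\sigma(x)$ of minimizers defines the motion between demands through $dt=dx/\sigma(x)$. Also, $H_i$ and $\kappa$ converge as $q\to0$. The proofs in Sections \ref{sec:basic}--\ref{sec:main} use nothing else about the production rates, so they apply unchanged.
\end{proof}

\end{document}
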